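# From Masked Diffusions to Minimax Noising Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising model that generates $d$ tokens in $N\ll d$ steps must draw many tokens at once, and pays for this in its likelihood bound. Many noising processes have been proposed to reduce the cost. We determine the smallest worst-case cost over all Markov noising processes on general state spaces and all reverse transitions with polynomial-size descriptions. Up to an additive logarithmic term, it is $v_N\,d\log V$ nats. Here $V$ is the vocabulary size, and $1/v_N$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $N-1$. The optimum is attained by masking with an explicit random schedule. We also show that the barrier does not extend to arbitrary samplers: under another fixed noising process, every distribution can be sampled in two parallel rounds.

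*Keywords:* denoising diffusions, evidence lower bound, few-step generation, masked diffusions, minimax optimality

## 1. Introduction

Denoising models generate data by reversing a Markov process that gradually destroys it (Sohl-Dickstein et al., 2015; Ho et al., 2020). Reverse steps require network evaluations, so one would like to use few of them. However, the network specifies only a simple distribution, typically with independent coordinates, and the true reverse transition over a long step is not simple. The best achievable negative evidence lower bound (ELBO) therefore exceeds the entropy of the data, even with unlimited data and network capacity. We call this excess the *gap*. It is also the path-space Kullback–Leibler divergence that standard convergence proofs control.

The noising process is a design choice. Proposals include masking and uniform substitution (Austin et al., 2021), insertion and deletion (Johnson et al., 2021), diffusion on the simplex (Avdeyev et al., 2023) and processes with several mask symbols (Chen et al., 2026). Other work enriches the reverse transitions with learned covariances (Bao et al., 2022) or mixtures (Hayakawa et al., 2025).

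Existing theory treats particular processes. For Gaussian noise, a number of steps nearly linear in the dimension suffices (Benton et al., 2024b). For uniform noise, Dmitriev et al. (2026) prove linear upper and lower bounds for $\tau$-leaping. For masking, the gap is understood in detail, and equal blocks give a gap of at most $(d\log V)/N$ (Li and Cai, 2025; Lavenant and Zanella, 2025; Chen et al., 2025). Xun and Price (2026) prove query lower bounds for Gaussian noise, and Chen and Wang (2026) separate masking from uniform and Gaussian noise. These results leave open which process is best, and whether correlated noise or a larger state space could make the gap much smaller.

We answer both questions in the minimax sense. We prove a lower bound that holds for every Markov noising process, including processes with learned parameters. We then construct a masking process that matches it, with the exact leading constant for every $N$. The construction improves on every fixed tokenwise process by a factor approaching two as $N$ grows. It also follows that richer reverse transitions save only a logarithmic factor in the number of steps. Finally, we give a noising process that permits two-round sampling once the fixed sequence of reverse steps is abandoned.

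## 2. Background

Data take values in $\mathcal X_0=[V]^d$, where $V\ge2$, and have law $p$. Logarithms are natural unless indicated, $D=d\log V$, and $C$ denotes an absolute constant that may change between statements.

### 2.1. Discrete-time denoising models

The *noising process* is a Markov chain $Y_0,\dots,Y_N$ with $Y_0\sim p$. Each $Y_k$ lies in an arbitrary standard Borel space $\mathcal X_k$, and $\mathcal X_N$ is a single point. Drawing the initial noise therefore counts as a step, and its law may be learned.

For each $k\geq 1$ and $x\in\mathcal X_k$, we fix a family $\mathcal R_k(x)$ of distributions on $\mathcal X_{k-1}$. These are the transitions that the network can specify. The noising kernels and these families together form a *design* $\mathcal A$. A *denoiser* is any sequence of Markov kernels $r_k$ with $r_k(\cdot\mid x)\in\mathcal R_k(x)$. We place no computational restriction on it.

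Write $q_k(\cdot\mid x)$ for the law of $Y_{k-1}$ given $Y_k=x$. The expected negative ELBO is the entropy of $p$ plus the divergence between the noising and generative path laws. By the chain rule, the gap is

$$\Gamma(\mathcal A,p)=\inf_r\sum_{k=1}^N\mathbb E\,\mathrm{KL}\big(q_k(\cdot\mid Y_k)\,\|\,r_k(\cdot\mid Y_k)\big).\tag{1}$$

### 2.2. Masked diffusion models

A masked model reveals positions in a uniformly random order, so that $n_i$ tokens are visible after $i$ steps and $n_N=d$. Tokens revealed in the same step are drawn independently. For a finite set $L\subset\mathbb R$ and $h\le\max L$, define the *overshoot*

$$\Delta(h,L)=\min\{z-h:\ z\in L,\ z\ge h\}.$$

Let $\eta_l$ be the conditional entropy of one token given $l$ others, averaged over their positions. Then $\log V\ge\eta_0\ge\dots\ge\eta_{d-1}\ge0$, and

$$\Gamma=\sum_{l=1}^{d-1}(\eta_{l-1}-\eta_l)\,\Delta(l,\{n_1,\dots,n_N\}).\tag{2}$$

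This is a form of the identity of Lavenant and Zanella (2025) and Chen et al. (2025). We recall its proof in Appendix B.2.

## 3. A lower bound for general noising processes

We now show that overshoots govern the gap for every noising process. First, we state our one restriction on the design. Second, we introduce quantities that replace the numbers of visible tokens. Third, we construct data on which every design pays for its overshoot.

### 3.1. Notation and set-up

Some restriction on $\mathcal R_k(x)$ is needed, since otherwise a single step could output $p$.

**Assumption 1.** *There is $b\ge1$ such that, for each $k$, some set $\mathcal C_k$ of at most $e^b$ Markov kernels has the following property. For every $x\in\mathcal X_k$ and $r\in\mathcal R_k(x)$, there is $\rho\in\mathcal C_k$ with $r\le2\rho(\cdot\mid x)$ as measures.*

We then say that the design has *complexity at most $b$*. This limits the description length of the network's output, and places no limit on the network itself.

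**Example 1 (Factorised transitions).** Suppose that the network outputs $d$ distributions on $[V]$, from which tokens are drawn independently. Round each probability up to a multiple of $1/(2dV)$ and renormalise. The product law is at most $(1+1/(2d))^d\le2$ times its rounded version. This remains true after any fixed random post-processing, such as choosing which positions to unmask. The complexity is therefore at most $b_0=dV\log(2dV+1)$.

**Example 2 (Finite-precision outputs).** If a transition is determined by the current state and $B\ge 1$ output bits, the complexity is at most $B$. This covers floating-point implementations of full-covariance Gaussians, Dirichlet transitions, mixtures and probabilistic circuits.

### 3.2. Information levels

The *reference process* is the noising process started from uniform data. We write $\bar{\mathbb E}$ for its expectation, $\bar\pi_k$ for its marginals and $\bar q_k$ for its reverse kernels. Let $f_k(c,\cdot)$ be the density of $Y_k$ given $Y_0=c$ with respect to $\bar\pi_k$, chosen so that $V^{-d}\sum_cf_k(c,x)=1$ for every $x$. Define the *information levels*

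$$\imath_k=\log f_k(Y_0,Y_k).$$

They are random, are at most $D$, and satisfy $\imath_0=D$ and $\imath_N=0$. For masking, $\imath_k$ is $\log V$ times the number of visible tokens.

Under data law $p$, the state $Y_k$ has density $\beta_k(x)=\sum_cp(c)f_k(c,x)$ with respect to $\bar\pi_k$. Bayes' rule gives

$$q_k(\mathrm dy\mid x)=\frac{\beta_{k-1}(y)}{\beta_k(x)}\,\bar q_k(\mathrm dy\mid x).\tag{3}$$

This Doob transform is the discrete-time counterpart of the parameterisation of reverse processes on general spaces in Benton et al. (2024a).

### 3.3. Deriving a lower bound on the gap

Our hard distributions consist of a random prompt followed by its unique answer. We draw a length $\ell$, draw a uniform prompt $J\in[V]^\ell$, and output $(J,F(J))$. The function $F$ is fixed and fills the remaining positions.

Suppose that the prompt carries about $H$ nats. While $\imath_k<H$, many prompts remain compatible with the state. For a suitable $F$, no transition with a short description can favour their answers over other sequences. Once $\imath_{k-1}>H$, the state must agree with one of these answers, and the ratio in (3) is about $e^{\imath_{k-1}-H}$. The step that crosses $H$ should therefore pay its overshoot. The next theorem, proved in Appendix A, makes this precise.

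**Theorem 1.** *Let $\mathfrak A$ be a set of at most $e^b$ designs with $N$ steps, each of complexity at most $b$. Let $H$ be any random variable in $[0,D]$, independent of their reference processes. There is a single distribution $p$ such that every $\mathcal A\in\mathfrak A$ satisfies*

$$\Gamma(\mathcal A,p)\ \ge\ \bar{\mathbb E}\,\Delta\big(H,\{\imath_0,\dots,\imath_{N-1}\}\big)-C\log(NdVb).$$

*The next-token probabilities of $p$ can be computed with $\mathrm{poly}(N,d,V,b)$ arithmetic operations.*

Because one $p$ works for all of $\mathfrak A$, the design may be chosen after seeing the data. Learned schedules, embeddings and encoders are covered whenever their parameters fit in $b$ bits. Moreover, $p$ is not hard to represent, since a polynomial-size autoregressive model fits it exactly.

The bound on $|\mathfrak A|$ cannot be dropped. Given $p$, partition $[0,1]$ into intervals of lengths $p(c)$ and noise $c$ to a uniform point of its interval. This gives a two-step design with zero gap.

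Random codes also underlie the bounds of Chen and Wang (2026) for specific processes. Our proof uses the truncation of information densities from channel resolvability (Han and Verdú, 1993), and a uniform concentration argument in the manner of Cuff (2016).

## 4. Optimal noising on general state spaces

Equation (2) and Theorem 1 lead to the same game. After rescaling, one player chooses $N$ levels, the largest being $1$. The other chooses $h\in[0,1]$ and receives the overshoot.

### 4.1. Finding the optimal levels

For $s\ge0$, let $m(s)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $s$. Set $m(s)=0$ for $s<0$. For $s\ge 0$ and $u\in[0,1)$, define

$$v_N=\frac1{m(N-1)},\qquad z(s)=1-v_N\,m(N-1-s),\qquad L_u=\{z(u),z(u+1),\dots,z(u+N-2),1\}.$$

The first values are $v_1=1$, $v_2=1/e$ and $v_3=1/(e^2-e)$. Wald's identity gives $2N-2<1/v_N\le2N$. Also $v_N\le1/N$, strictly so for $N\ge2$.

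**Lemma 1.**

*(a) If $U$ is uniform on $[0,1)$, then $\mathbb E\,\Delta(h,L_U)\le v_N$ for every $h\in[0,1]$.*

*(b) There is a random variable $h^*\in[0,1]$ such that $\mathbb E\,\Delta(h^*,L)\ge v_N$ for every set $L$ of at most $N$ real numbers with maximum $1$.*

The proof is in Appendix B.1. The case $N=2$ is equivalent to the minimax pricing problem of Bergemann and Schlag (2008).

### 4.2. Masking with a random schedule

Let $\mathcal A^*$ be the masked model that draws one uniform $U$ per sample, keeps it in the intermediate states, and uses

$$n_i=\lfloor d\,z(U+i-1)\rfloor\quad(1\le i<N),\qquad n_N=d.$$

It has ordinary factorised transitions and complexity at most $b_0$.

**Theorem 2.**

*(a) For every $p$, we have $\Gamma(\mathcal A^*,p)\le v_ND$.*

*(b) For every $\mathfrak A$ as in Theorem 1, there is $p$ such that $\Gamma(\mathcal A,p)\ge v_ND-C\log(dVb)$ for all $\mathcal A\in\mathfrak A$.*

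*In particular, for $b\ge b_0$,*

$$v_N\,d\log V-C\log b\ \le\ \inf_{\mathcal A}\,\sup_p\,\Gamma(\mathcal A,p)\ \le\ v_N\,d\log V,$$

*where the infimum is over all $N$-step designs of complexity at most $b$.*

Thus $\mathcal A^*$ is optimal to leading order whenever $N\log b=o(D)$. In that range, no change of state space, noise or reverse family improves the constant.

The shared randomness in the schedule matters. Call a noising process *tokenwise* if it runs a separate, independent Markov chain from each token.

**Corollary 1.** *Fix $N$ and $V$, and let $d\to\infty$ with $\log b=o(d)$. Any design of complexity at most $b$ with tokenwise noise has $\sup_p\Gamma\ge(1/N-o(1))D$. The same holds for masking with a deterministic schedule.*

Fixed uniform, Gaussian and simplex noise are therefore all suboptimal for $N\ge 2$, by a factor of at least $m(N-1)/N$, which tends to two. The next corollary quantifies what richer transitions can achieve.

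**Corollary 2.** *For $b\ge3dV$, the least number of steps with which a design of complexity at most $b$ can guarantee a gap of at most one nat is $\Theta(1+D/\log b)$.*

Theorem 2 and both corollaries are proved in Appendix B.

## 5. Relationship to parallel sampling

A sampler need not follow a fixed sequence of reverse transitions. It may evaluate the network at many states in parallel and then decide how far to move. With masking, $\tilde O(\sqrt d)$ rounds suffice for every distribution (Anari et al., 2025), and $\tilde\Omega(d^{1/3})$ are necessary with polynomially many evaluations (Anari et al., 2024). Unlike the bound on the gap, this lower bound does not extend to all noising processes.

Fix $\varepsilon\in(0,1)$. Encode the data $X$ in $d'=d\lceil\log_2V\rceil$ bits and let $T=d'+\lceil\log_2(2/\varepsilon^2)\rceil$. The *parity process* draws a uniform binary $T\times d'$ matrix $A$ and replaces $X$ by $(A,y)$, where $y=AX\bmod2$. It then deletes the bits of $y$ from last to first.

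At state $(A,y_{1:s})$, the network predicts each token of $X$. If $s<T$, it also outputs a law $r(\cdot\mid A,y_{1:s})$ for the next bit. Let $\delta$ be its excess cross-entropy loss over the Bayes predictor, summed over all $s$ and all these predictions. The sampler draws $A$ and then proceeds in two rounds.

1. Draw $\lceil2\varepsilon^{-1}\log(1/\varepsilon)\rceil$ uniform strings $y$ and evaluate the network on all their prefixes. For each string, compute $\hat\Lambda_s=\prod_{i\le s}2r(y_i\mid A,y_{1:i-1})$. Let $\tau$ be the first $s$ with $\hat\Lambda_s\ge1/\varepsilon$, or $T$ if there is none. Accept the string with probability $\varepsilon\hat\Lambda_\tau/2$.
2. For the first accepted string, output the network's most likely value of each token at $(A,y_{1:\tau})$. If none was accepted, output an arbitrary sequence.

**Theorem 3.** *For every $p$, the law of the output is within total variation distance $10\varepsilon+11\sqrt\delta$ of $p$.*

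The proof is in Appendix C. The construction combines sampling by random hashing (Bellare et al., 2000) with parallel verification of proposals (Leviathan et al., 2023). It is not a practical method, because the ideal network must decode random linear codes. It shows that a lower bound valid for all noising processes has to restrict either the sampler or the network.

## 6. Discussion

We have identified the optimal worst-case trade-off between the number of denoising steps and the likelihood bound. Masking attains it once its schedule is randomised. A leading-order advantage for another design must therefore come from structure in the data, from ease of learning, or from a different criterion.

The lower bound concerns the ELBO. A model can have a large gap and still produce accurate samples, and we do not determine the minimax error of the final marginal for ancestral samplers. When $N$ is of order $D/\log b$, our result is sharp only up to constant factors. Finally, it remains open whether a fixed noising process can allow very few rounds while keeping the denoisers of simple distributions efficiently computable.

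## Appendix A. Proof from Section 3

We use a standard moment bound.

**Lemma 2.** *If finitely many variables $\xi_j\in[0,a]$ are $t$-wise independent and $\sum_j\mathbb E\xi_j\le\mu$, then $\mathbb E(\sum_j\xi_j)^t\le(\mu+ta)^t$.*

*Proof.* Expand the power and sum over the last index. At most $t-1$ choices repeat an earlier index, and each contributes a factor of at most $a$. By independence, the other choices together contribute a factor of at most $\mu$. Repeat for the remaining indices. ∎

We now prove Theorem 1.

### A.1. The data distribution

Set
$$M=\lceil12ND\rceil,\qquad t=\lceil4Mb\rceil,\qquad a=1/(tM).$$
If $D\le\log(1/a)$, the claimed lower bound is non-positive for a suitable $C$, and we take $p$ uniform. Otherwise, let

$$\ell=\min\Big\{d,\ \Big\lceil\frac{H+\log(1/a)}{\log V}\Big\rceil\Big\},$$

and let $\nu$ be its law. Given $H$, draw $J$ uniformly from $[V]^\ell$. A prompt $j$ has probability $w_j=\nu(|j|)V^{-|j|}\le a$.

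Choose answers $F(j)\in[V]^{d-|j|}$ that are uniform and $t$-wise independent across all prompts. If $V$ is a prime power, embed the prompts in a field with $V^{d+1}$ elements, evaluate a random polynomial of degree less than $t$, and keep $d-|j|$ coordinates. For general $V$, do this independently for each prime-power factor, using the smallest extension field with at least $V^{d+1}$ elements, and combine the results.

Put $c_j=(j,F(j))$, $Y_0=c_J$ and $p=\sum_jw_j\delta_{c_j}$. The probability of any prefix is a sum over $d$ lengths, each requiring at most one evaluation of $F$. This proves the computational claim.

After averaging over $F$, the data are uniform and independent of $H$. In particular, for any function $\varphi$,

$$\mathbb E_F\sum_jw_j\varphi(c_j)=V^{-d}\sum_c\varphi(c).\tag{4}$$

### A.2. Fixing the answers

Fix a design and a step $k$. Let $\kappa(\cdot\mid c,x)$ be the law of $Y_{k-1}$ given $Y_0=c$ and $Y_k=x$, which does not depend on $F$. We may take

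$$\bar q_k(\cdot\mid x)=V^{-d}\sum_cf_k(c,x)\,\kappa(\cdot\mid c,x).\tag{5}$$

For a kernel $\rho$, let $g_\rho(y,x)$ be a jointly measurable density of the absolutely continuous part of $\rho(\cdot\mid x)$ with respect to $\bar q_k(\cdot\mid x)$. By Markov's inequality, the set $B_{\rho,x}=\{y:g_\rho(y,x)>M\}$ has $\bar q_k(B_{\rho,x}\mid x)\le1/M$. For $\rho\in\mathcal C_k$, define

$$\alpha_j(x)=w_jf_k(c_j,x)\,\mathbf 1\{w_jf_k(c_j,x)\le a\},$$

$$S(x)=\sum_j\alpha_j(x),\qquad S_\rho(x)=\sum_j\alpha_j(x)\,\kappa(B_{\rho,x}\mid c_j,x).$$

Both are sums of $t$-wise independent terms in $[0,a]$. By (4) and (5), their means are at most $1$ and $1/M$ respectively. Lemma 2 gives $\mathbb E_FS(x)^t\le2^t$ and $\mathbb E_FS_\rho(x)^t\le(2/M)^t$. We integrate over $x$ and apply Markov's inequality. Each of the bounds

$$\|S\|_{L^t(\bar\pi_k)}\le4,\qquad\|S_\rho\|_{L^t(\bar\pi_k)}\le4/M\tag{6}$$

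then fails with probability at most $2^{-t}$.

Next write $\Delta=\Delta(H,\{\imath_0,\dots,\imath_{N-1}\})\in[0,D]$. Let $\psi_j(c)$ be its mean when $H$ is conditioned on $J=j$ and the noising process starts from $c$. The variable

$$W=\sum_jw_j\{1-\psi_j(c_j)/D\}=1-\mathbb E[\Delta\mid F]/D$$

is again a sum of $t$-wise independent terms in $[0,a]$. Its mean is $\mu=1-\bar{\mathbb E}\Delta/D\le 1$. By Lemma 2,

$$\mathbb P_F(W>\mu+3/M)\le\Big(\frac{\mu+1/M}{\mu+3/M}\Big)^t\le(1+1/M)^{-t}\le2^{-4b}.$$

Outside this event,

$$\mathbb E[\Delta\mid F]\ge\bar{\mathbb E}\Delta-1.\tag{7}$$

Over all designs, steps and covering kernels, the total failure probability is at most $e^b(2^{-4b}+2Ne^b2^{-t})<1$. We fix an $F$ for which every instance of (6) and (7) holds.

### A.3. Controlling the denoiser below the threshold

Fix any design in $\mathfrak A$ and any denoiser $r$. Define

$$E_k=\{w_Je^{\imath_k}\le a\},\qquad \mathcal B_k=E_k\cap\big(\{\beta_k(Y_k)>M^2\}\cup\{g_{r_k}(Y_{k-1},Y_k)>2M\}\big).$$

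Restricted to $E_k$, the law of $(J,Y_k,Y_{k-1})$ is $\alpha_j(x)\,\bar\pi_k(\mathrm dx)\,\kappa(\mathrm dy\mid c_j,x)$. Since $\int\beta_k\,\mathrm d\bar\pi_k=1$, the Cauchy–Schwarz inequality and (6) give

$$\mathbb P\big(E_k,\ \beta_k(Y_k)>M^2\big)=\int S\,\mathbf 1\{\beta_k>M^2\}\,\mathrm d\bar\pi_k\le4/M.$$

For each $x$, Assumption 1 supplies $\rho\in\mathcal C_k$ with $g_{r_k}(\cdot,x)\le2g_\rho(\cdot,x)$ almost everywhere under $\bar q_k(\cdot\mid x)$. By (5), this also holds under $\kappa(\cdot\mid c,x)$ whenever $f_k(c,x)>0$. Hence

$$\mathbb P\big(E_k,\ g_{r_k}(Y_{k-1},Y_k)>2M\big)\le\int\max_\rho S_\rho\,\mathrm d\bar\pi_k\le\Big(\sum_\rho\|S_\rho\|_{L^t(\bar\pi_k)}^t\Big)^{1/t}\le\frac{4e^{b/t}}M\le\frac8M.$$

Thus $\mathcal B=\bigcup_k\mathcal B_k$ has probability at most $12N/M\le1/D$.

### A.4. The step that crosses the threshold

By (3), the $k$th term of (1) is $\mathbb EZ_k$, where

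$$Z_k=\log\frac{\beta_{k-1}(Y_{k-1})}{\beta_k(Y_k)\,g_{r_k}(Y_{k-1},Y_k)}\in(-\infty,\infty]$$

and $\mathbb Ee^{-Z_k}\le1$. Therefore

$$\mathbb EZ_k\ge\mathbb E(Z_k+e^{-Z_k}-1)\ge\mathbb E(Z_k-1)^+.\tag{8}$$

Let $R=\log\{2M^3V/(a\,\nu(\ell))\}$. We claim that outside $\mathcal B$,

$$\sum_k(Z_k-1)^+\ge\Delta-R-1.\tag{9}$$

If $H+\log(1/a)>D$, then $\Delta\le\log(1/a)\le R$ and (9) is immediate. Otherwise,

$$H+\log(1/a)\le\ell\log V\le H+\log(V/a).$$

Take the smallest $k\ge1$ with $\imath_k\le H$, which exists because $\imath_N=0$. Then $\imath_{k-1}\ge H$, so $\imath_{k-1}\ge H+\Delta$. Also $w_Je^{\imath_k}\le V^{-\ell}e^H\le a$, so $E_k$ holds. Outside $\mathcal B$, the denominator in $Z_k$ is therefore at most $2M^3$. The numerator is at least $w_Je^{\imath_{k-1}}\ge\nu(\ell)(a/V)e^\Delta$. Hence $Z_k\ge\Delta-R$, which proves (9).

The entropy of $\nu$ is at most $\log d$. Combining (7), (8) and (9), we obtain

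$$\sum_k\mathbb EZ_k\ \ge\ \mathbb E[\Delta\mid F]-D\,\mathbb P(\mathcal B)-\mathbb ER-1\ \ge\ \bar{\mathbb E}\Delta-3-\log(2M^3Vd/a).$$

The subtracted terms are at most $C\log(NdVb)$. Since the design and denoiser were arbitrary, Theorem 1 follows. ∎

## Appendix B. Proofs from Section 4

### B.1. Proof of Lemma 1

Write $n=N-1$ and $v=v_N$. The case $n=0$ is immediate with $h^*=0$, so assume $n\ge1$. Conditioning on the first uniform variable gives

$$m(s)=1+\int_0^1m(s-u)\,\mathrm du\qquad(s\ge0).\tag{10}$$

Thus $m$ jumps from $0$ to $1$ at zero, and is continuous and strictly increasing afterwards. At non-integer $s$ it satisfies $m'(s)=m(s)-m(s-1)$. It follows that $z$ maps $[0,n]$ increasingly onto $[0,1-v]$, and that $z(s)=1$ for $s>n$.

(a) If $h>1-v$, the overshoot is less than $v$. Otherwise $h=z(s)$ for some $s\in[0,n]$. The first point of $U+\mathbb Z$ at or after $s$ is uniform on $[s,s+1)$. By (10),

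$$\mathbb E\,\Delta(h,L_U)=v\Big\{m(n-s)-\int_0^1m(n-s-u)\,\mathrm du\Big\}=v.\tag{11}$$

(b) Let $\xi\in[0,n]$ have distribution function $v\,m(\cdot)$, and set $h^*=z(\xi)$. We show that every $L_u$ minimises $\mathbb E\,\Delta(h^*,L)$. The minimum then equals $v$ by (11).

The cost does not increase if we add levels, raise negative levels to $0$, or lower levels in $(1-v,1)$ to $1-v$. We may therefore take $L=\{z(s_1),\dots,z(s_n),1\}$ with $0\le s_1\le\dots\le s_n\le n$. With $s_0=-1$,

$$\mathbb E\,\Delta(h^*,L)=\mathbb E(1-h^*)-v^2G,\qquad G=\sum_{i=1}^n\{m(s_i)-m(s_{i-1})\}\,m(n-s_i).$$

Let $\mathrm dm$ be the Stieltjes measure of $m$, including its atom at zero. For $r\le s$, put

$$\phi(r,s)=\int_{(r,s]}\{m(n-s)-m(n-1-w)\}\,\mathrm dm(w).$$

Then

$$G=\sum_{i=1}^n\phi(s_{i-1},s_i)+\int_{(-1,s_n]}m(n-1-w)\,\mathrm dm(w).\tag{12}$$

The integrand of $\phi$ is non-negative for $w\ge s-1$ and non-positive for $w\le s-1$. Hence $\phi(r,s)\le\phi(s-1,s)$.

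We next show that $\phi(s-1,s)$ is constant on $[0,n]$. It is continuous, because the only atom leaves the interval at $s=1$, where its integrand vanishes. At non-integer $s$, its derivative is

$$m''(s)m(n-s)-m'(s)m'(n-s)-m'(s)m(n-1-s)+m'(s-1)m(n-s).$$

This vanishes, since $m''(s)=m'(s)-m'(s-1)$ and $m'(n-s)=m(n-s)-m(n-1-s)$.

Consequently, $s_i=u+i-1$ maximises every term of the sum in (12). For $i=1$, this uses the fact that $\mathrm dm$ has no mass below zero. The same choice maximises the final integral, because $s_n\ge n-1$ and the integrand is non-negative and vanishes beyond $n-1$. Thus every $L_u$ is a minimiser. ∎

### B.2. Proof of Theorem 2

(a) Condition on $U$ and set $n_0=0$. The revealed positions are independent of the data, and the best factorised transition uses the true conditional marginals. Its divergence is the sum of the marginal conditional entropies minus the joint conditional entropy. By the chain rule, step $i$ therefore costs

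$$\sum_{l=n_{i-1}}^{n_i-1}(\eta_{n_{i-1}}-\eta_l)=\sum_{n_{i-1}<l<n_i}(\eta_{l-1}-\eta_l)(n_i-l).$$

Summing over $i$ gives (2). For an integer $l$, we have $\lfloor dz\rfloor\ge l$ exactly when $z\ge l/d$. Hence $\Delta(l,\{n_1,\dots,n_N\})\le d\,\Delta(l/d,L_U)$. Averaging (2) over $U$ and applying Lemma 1(a) gives

$$\Gamma(\mathcal A^*,p)\le d\,v_N(\eta_0-\eta_{d-1})\le v_ND.$$

(b) If $N>D$, then $v_ND<1$ and the claim is trivial. Otherwise, apply Theorem 1 with $H=Dh^*$, and note that $\log N\le\log(dV)$. Conditional on the reference process, the set $\{\imath_k/D:k<N\}$ has at most $N$ elements and maximum $1$. Lemma 1(b) shows that the expected overshoot is at least $v_ND$.

The final display of the theorem follows by taking $\mathfrak A$ to be a singleton, since $b_0\ge dV$. ∎

### B.3. Proof of Corollary 1

For tokenwise noise, $\imath_k$ is a sum of $d$ independent terms under the reference process. Each term $\zeta$ satisfies $\zeta\le\log V$ and $\bar{\mathbb E}e^{-\zeta}\le1$. Since $x^2\le e^x$ for $x\ge0$, we have $\bar{\mathbb E}\zeta^2\le1+\log^2V$. Thus $\mathrm{Var}(\imath_k)=O(d)$. For masking with a deterministic schedule, the variance is zero.

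The means $I_k=\bar{\mathbb E}\imath_k$ are mutual informations, and decrease from $D$ to $0$. Choose $k$ with $I_{k-1}-I_k\ge D/N$, and set $H=I_k+d^{2/3}$. By Chebyshev's inequality, with probability $1-o(1)$ every level differs from its mean by less than $d^{2/3}$. On that event, the overshoot is at least $D/N-2d^{2/3}$. Theorem 1 completes the proof. ∎

### B.4. Proof of Corollary 2

If the worst-case gap is at most one, Theorem 2(b) and $v_N\ge1/(2N)$ give $D/(2N)\le1+C\log b$. This proves the lower bound.

For the upper bound, reveal blocks of $s=\lfloor\log_V(b/3)\rfloor\ge1$ tokens from left to right, and allow any joint distribution on a block. The gap is zero, and the number of steps is $\lceil d/s\rceil=O(1+D/\log b)$.

To verify Assumption 1, let $K=V^s$, round the block probabilities up to multiples of $1/K$, and renormalise. The normalising constant is at most two. There are at most $\binom{3K}{K}\le e^{3K}\le e^b$ possible results. ∎

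## Appendix C. Proof from Section 5

Let $K=1/\varepsilon$. Given $A$ and under uniform $y$, the process $\hat\Lambda_s$ is a martingale starting at one, and $\hat\Lambda_\tau\le2K$. Each trial is therefore accepted with probability $1/(2K)$, and all trials fail with probability at most $\varepsilon$. An accepted prefix $y_{1:\tau}$ has probability $2^{-\tau}\hat\Lambda_\tau$. This is its probability under the learned reverse process stopped at $\tau$.

By the chain rule and Pinsker's inequality, the learned and true laws of $(A,y)$ are within total variation distance $\zeta=\sqrt{\delta/2}$. At a total cost of $\varepsilon+\zeta$, we may thus apply the stopping and output rules to $(A,AX)$ with $X\sim p$. It remains to bound the probability that the output differs from $X$.

The true likelihood ratio of the prefix is

$$\Lambda_s=2^s\,\mathbb P(y_{1:s}\mid A)=2^sp(X)+R_s,\qquad R_s=2^s\sum_{x\ne X}p(x)\,\mathbf 1\{(Ax)_{1:s}=(AX)_{1:s}\}.$$

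We exclude four events.

1. *Some $R_s$ is at least $K/8$.* Given $X$, the process $R_s$ is a non-negative martingale as the rows of $A$ are revealed, and $R_0\le1$. By the maximal inequality, this event has probability at most $8\varepsilon$.
2. *We have $2^Tp(X)<2K$.* This has probability at most $2K2^{d'-T}\le\varepsilon$.
3. *The ratio $\hat\Lambda_s/\Lambda_s$ leaves $[1/2,2]$.* The event of a first exit upwards has learned probability at least twice its true probability, so its true probability is at most $\zeta$. Similarly, a first exit downwards has true probability at most $2\zeta$.
4. *For some token at some prefix, the divergence from the true posterior to the network's prediction is at least $1/8$.* By Markov's inequality, this has probability at most $8\delta$.

Outside these events, $\hat\Lambda_T\ge K$, so the threshold is reached and $\Lambda_\tau\ge K/2$. The posterior probability of $X$ is then $1-R_\tau/\Lambda_\tau\ge3/4$. By Pinsker's inequality, the network gives each true token probability greater than $1/2$, so the output is $X$.

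The total error is at most $10\varepsilon+4\zeta+8\delta$. This is at most $10\varepsilon+11\sqrt\delta$ when $\delta\le1$, and the theorem is trivial otherwise. ∎
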